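# A Strong Law for the Step Size of Adaptive Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaTD, the adaptive temporal difference (TD) algorithm of Sun, Shen, Chen and Li, scales its step size by an accumulator $v^k$ of squared semi-gradient norms. Its accelerated rate rests on the hypothesis $v^k\le ck^\nu$ with $\nu<1$. This paper determines how fast $v^k$ actually grows. We prove a strong law of large numbers for unprojected AdaTD(0) with Hilbert-space features, Markovian sampling and arbitrary hyper-parameters. If some parameter makes the TD error vanish, then $v^k$ is almost surely bounded. Otherwise $v^k/w(k)\to1$ almost surely, for an explicit deterministic function $w$. The law identifies the problems that have growth exponent $\nu$, and every $\nu\in(0,1)$ occurs. On all of these problems AdaTD is polynomially slower than TD(0) with a constant step size. The results extend to AdaTD($\lambda$) for features with nonnegative inner products. For state aggregation with Zipf exponent $\zeta$ we obtain $\nu=2/(\zeta+1)$, and we show that one accumulator per coordinate reduces the growth to $O(k^{1/\zeta})$ in expectation.

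**Index Terms.** Temporal Difference, Adaptive Step Size, Strong Law of Large Numbers, Markovian Sampling, Sparse Features

## 1 Introduction

Estimating the value function of a fixed policy is a basic step in reinforcement learning. TD learning [1] does this from a single trajectory, and on large state spaces it is combined with linear function approximation [2]. Its performance depends heavily on the step size.

To reduce this dependence, Sun, Shen, Chen and Li [3] proposed AdaTD(0) and AdaTD($\lambda$). These methods use momentum and the step size $\eta/\sqrt{v^k+\delta}$, where $v^k$ is the sum of the squared norms of the past semi-gradients. For the projected algorithms, [3] proves the rate $\tilde O(K^{-1/2})$. The rate improves to $\tilde O(K^{-(1-\nu/2)})$ under the condition
$$v^k\le ck^\nu,\qquad 0<\nu<1,\tag{1}$$
which is motivated there by sparse features such as state aggregation.

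Condition (1) is a hypothesis about the run of the algorithm. We ask what the underlying problem implies: *given the chain, the rewards and the features, which step sizes does AdaTD choose?* The difficulty is a feedback loop, since the TD errors set the step size and the step size sets how quickly those errors decay. Moreover, in the regime $v^k\asymp k^\nu$ there is no fixed point in parameter space, the iterates are unbounded, and the step sizes are not square summable.

### 1.1 Related works

**Temporal difference learning.** Asymptotic convergence of linear TD is proved in [2], and finite-time bounds under Markovian sampling in [4], [5]. Lee and Orabona [6], [7] obtain curvature-free rates without projection, for preset step sizes in finite dimension. Adaptive variants are analyzed in [3], [8], [9]. These works bound the error from above and do not determine the adaptive step size.

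**Adaptive stochastic gradient descent.** AdaGrad was introduced in [10], [11]. The scalar version used by AdaTD is studied in [12], [13]. Xie, Wu and Ward [14] show that its accumulator is bounded on smooth convex interpolation problems. Kunstner and Bach [15] show that Zipf-distributed data separate gradient descent from sign descent.

The closest work is that of Collins-Woodfin et al. [16]. For independent Gaussian data, they prove that the step size of AdaGrad-Norm approaches a deterministic curve as the dimension tends to infinity, over a number of steps proportional to the dimension. For least squares with power-law spectra, they compute the decay exponents of this curve and observe that it can be overly pessimistic.

### 1.2 Comparison with existing analysis

Our limit is $K\to\infty$ on one fixed problem, and it holds almost surely with the exact constant. It covers bootstrapping, Markovian data, momentum and traces, and needs no Gaussian or spectral assumption. For power-law least squares, our exponents agree with those of the limiting curves in [16].

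The delayed-expectation argument of [3] charges the Markovian bias to the length of each step. This is too costly when the TD error itself tends to zero. We use the Poisson equation, a classical tool [17] that also appears in [7]. The new point is to bound its solution by local second moments, so that only *squared* step lengths are charged (Lemmas 4–6). The AdaGrad normalization controls these on every path.

### 1.3 Our contributions

**c1)** We prove a strong law for the accumulator, and hence for the step size, of AdaTD(0) and AdaTD($\lambda$).

**c2)** We characterize the problems with $v^K\asymp K^\nu$, $0<\nu<1$. On each of them we find the exact order of the error of AdaTD and prove a polynomial separation from constant-step TD(0).

**c3)** We compute $\nu$ for sparse Zipf features and show that coordinate-wise accumulators remove the slowdown there.

## 2 Preliminaries

**Notation:** $\mathcal H$ is a separable Hilbert space of finite or infinite dimension. For a sequence, $\Delta y^k:=y^{k+1}-y^k$. The letters $c,C$ denote deterministic positive constants. They may depend on the problem and the hyper-parameters, but not on time. We write $f\sim g$ if $f/g\to1$. We write $f\asymp g$ if $cg\le f\le Cg$, which in asymptotic statements is required only for large arguments.

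### 2.1 Markov Decision Process

A fixed policy induces a Markov chain $s_1,s_2,\dots$ with kernel $\mathcal P$ on a standard Borel space. The initial law is arbitrary. The transition $Z_k=(s_k,s_{k+1})$ carries a reward $r(Z_k)$ and a discount $\gamma_k=\gamma(Z_k)\in[0,\gamma]$, where $0<\gamma<1$. A constant discount is the setting of [3]. A zero discount at restarts models episodic tasks.

**Assumption 1.** The rewards satisfy $|r|\le B$.

**Assumption 2.** There are an invariant law $\pi$ and constants $\bar\kappa>0$, $\rho\in(0,1)$ such that $|\mathcal P^t(s,\cdot)-\pi|$ has total mass at most $\bar\kappa\rho^t$ for all $s$ and $t\ge0$.

**Assumption 3.** The features $\phi(s)\in\mathcal H$ satisfy $0<c_0\le\|\phi(s)\|\le1$.

We write $\mathbb E_\pi$ for expectation under the two-sided stationary chain, and $\|f\|_\pi^2:=\mathbb E_\pi f(Z_0)^2$. A function of the state is viewed as a function of the first coordinate of a transition.

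Let $Qf(s):=\mathbb E[\gamma_0f(s_1)\mid s_0=s]$. This operator has norm at most $\gamma$ on $L^2(\pi)$. The value function $V$ is the bounded solution of $V(s)=\mathbb E[r(Z_0)\mid s_0=s]+QV(s)$. We set
$$V_\theta(s):=\langle\theta,\phi(s)\rangle,\qquad |\theta|_\pi:=\|V_\theta\|_\pi\le\|\theta\|,$$
$$\sigma^2:=\mathbb E_\pi\big(r(Z_0)+\gamma_0V(s_1)-V(s_0)\big)^2 .$$
For example, $\sigma=0$ in a deterministic episodic task with random starting states.

## 3 The Step Size of Adaptive Temporal Difference Learning

### 3.1 TD with linear function approximation

The TD error of $\theta$ on a transition $Z=(s,s')$ is
$$d_\theta(Z):=r(Z)+\gamma(Z)V_\theta(s')-V_\theta(s).$$
The stationary mean and second moment of the semi-gradient are
$$\bar g(\theta):=\mathbb E_\pi[d_\theta(Z_0)\phi(s_0)],\qquad L(\theta):=\mathbb E_\pi\|d_\theta(Z_0)\phi(s_0)\|^2.\tag{2}$$
The map $\bar g$ is affine and continuous. We define the mean TD flow and its cumulative loss by
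$$\dot x(t)=\bar g(x(t)),\quad x(0)=0,\qquad \mathcal E(T):=\int_0^TL(x(t))\,dt .$$

### 3.2 Adaptive TD

Fix any $\eta>0$, $\delta>0$ and $0\le\beta<1$. Starting from $\theta^1=m^0=0$ and $v^0=0$, AdaTD(0) computes $g^k=d_{\theta^k}(Z_k)\phi(s_k)$ and
$$m^k=\beta m^{k-1}+(1-\beta)g^k,\qquad v^k=v^{k-1}+\|g^k\|^2,\qquad \theta^{k+1}=\theta^k+\frac{\eta\,m^k}{\sqrt{v^k+\delta}}.\tag{3}$$
In [3] the iterate is also projected onto a ball of radius at least of order $\omega^{-1/2}$, where $\omega$ is the least eigenvalue of the feature covariance. In infinite dimension $\omega=0$, so we omit the projection.

We write
$$a_k:=\frac{\eta}{\sqrt{v^{k-1}+\delta}},\qquad T_k:=\sum_{j=1}^{k-1}a_j .$$
Thus $\Delta\theta^k=a_{k+1}m^k$, and $T_k$ measures the elapsed flow time.

### 3.3 Asymptotic analysis of AdaTD(0)

Assumptions 1–3 are in force throughout.

**Theorem 1 (strong law).**

(a) *If $L(u)=0$ for some $u\in\mathcal H$, then $\sup_kv^k<\infty$ almost surely.*

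(b) *Otherwise $\mathcal E(T)\to\infty$. Define $\tau(K)$ and $w(K)$ by*
$$\int_0^{\tau(K)}\mathcal E(t)\,dt=2\eta^2K,\qquad w(K):=\frac{\mathcal E(\tau(K))^2}{4\eta^2}.$$
*Then, almost surely,*
$$v^K\sim w(K),\qquad T_K\sim\tau(K),\qquad \sum_{k\le K}L(\theta^k)\sim w(K),$$
*and the iterates follow the flow in the sense that $\sum_{k\le K}|\theta^k-x(T_k)|_\pi^2=o(w(K))$.*

In case (b) the step size is asymptotic to the deterministic schedule $\eta/\sqrt{w(K)}$. This schedule does not depend on $\beta$, on $\delta$ or on the initial state. For instance, if $\mathcal E(T)\sim bT^h$ with $b>0$ and $0<h\le1$, then
$$v^K\sim\frac{b^2}{4\eta^2}\Big(\frac{2(1+h)\eta^2K}{b}\Big)^{2h/(1+h)}\quad\text{almost surely.}\tag{4}$$

**Sketch of the proofs:** We measure all errors against a random scale $N_k$ that dominates $\|\theta^k\|$, $(v^{k-1})^{1/4}$ and, up to a constant, $\mathcal E(T_k)^{1/2}$. No bound on $N_k$ is assumed.

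**A)** On every path, the squared increments of the iterates, of the flow and of $N_k$ add up to $O(N_k^{3/2})$ (Lemma 3).

**B)** Consequently, in sums weighted by $a_k$, the sampled quantities can be replaced by their stationary means at a cost $o(N_k^2)$ (Lemma 6).

**C)** An energy estimate for $\theta^k-x(T_k)$ then gives $2\eta\sqrt{v^{k-1}}=\mathcal E(T_k)+o(N_k^2)$. This forces $N_k^2\asymp\mathcal E(T_k)$, so the error term is negligible.

The order of $w$ can be found without solving the flow. Define the approximation error
$$\operatorname{app}(R):=\inf_{\|u\|\le R}\|V_u-V\|_\pi^2.$$

**Theorem 2 (growth exponents).** *In case (b) of Theorem 1,*
$$w(K)\asymp\sigma^2K+\inf_{u\in\mathcal H}\big\{K\|V_u-V\|_\pi^2+\|u\|^4\big\}.\tag{5}$$
*For every problem and every $0<\nu<1$, the following are equivalent:*

1. *$v^K=O(K^\nu)$ with positive probability;*
2. *$v^K=O(K^\nu)$ almost surely;*
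3. *$\sigma=0$ and $\operatorname{app}(R)=O(R^{-4(1-\nu)/\nu})$.*

*The equivalence also holds with $\asymp$ in place of $O$ in all three statements.*

Thus $\nu$ measures how well parameters of small norm approximate $V$. Conditions of the third type are familiar in kernel regression [18]. They are invariant under rotations of $\mathcal H$, so sparsity as such plays no role in (1).

We now compare the resulting speed with that of plain TD(0). For any algorithm, let $\bar\theta^K:=K^{-1}\sum_{k\le K}\theta^k$.

**Theorem 3 (polynomial slowdown).** *Suppose that AdaTD(0) has $v^K\asymp K^\nu$ with $0<\nu<1$.*

(a) *Almost surely, AdaTD(0) satisfies $\|V_{\bar\theta^K}-V\|_\pi^2\asymp K^{-(1-\nu)}$. The lower bound holds simultaneously for all convex combinations of $\theta^1,\dots,\theta^K$.*

(b) *On the same problem, TD(0) with $\theta^1=0$, $\theta^{k+1}=\theta^k+\alpha g^k$ and a fixed $0<\alpha\le\sqrt{1-\gamma}/3$ satisfies*
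$$\mathbb E\|V_{\bar\theta^K}-V\|_\pi^2\le CK^{-(1-\nu)/(1-\nu/2)}.$$

To match the accuracy that (b) guarantees after $n$ samples, AdaTD needs of order $n^{1/(1-\nu/2)}$ samples. This is almost $n^2$ when $\nu$ is close to 1. No fixed choice of $\eta,\delta,\beta$ changes the exponent, and neither does reporting the last or the best iterate. There is no conflict with [3, Theorem 2], which is an upper bound for the projected algorithm with $\omega>0$.

## 4 Extension to Adaptive TD($\lambda$)

### 4.1 The algorithm

For $0\le\lambda\le1$, AdaTD($\lambda$) runs (3) with
$$g^k=d_{\theta^k}(Z_k)z^k,\qquad z^1=\phi(s_1),\qquad z^{k+1}=\lambda\gamma_kz^k+\phi(s_{k+1}).$$
Put $\Lambda_{i,j}:=\prod_{l=i}^{j-1}\lambda\gamma_l\in[0,\gamma^{j-i}]$. The stationary trace is $z^0=\sum_{i\le0}\Lambda_{i,0}\phi(s_i)$. We define $\bar g$ and $L$ by (2) with $z^0$ in place of $\phi(s_0)$, and then $x,\mathcal E,\tau,w$ as before.

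**Assumption 4.** If $\lambda>0$, then $\langle\phi(s),\phi(s')\rangle\ge0$ for all $s,s'$.

This holds for state aggregation, tile coding and Gaussian kernels. It is used only to ensure the lower bound in
$$c_0\le\|z^k\|\le(1-\gamma)^{-1}.\tag{6}$$

### 4.2 Asymptotic analysis of AdaTD($\lambda$)

**Theorem 4.** *Under Assumptions 1–4, Theorems 1–3 hold with AdaTD($\lambda$) in place of AdaTD(0).*

The right side of (5) does not involve $\lambda$. Traces can therefore change $w$ only by a bounded factor.

## 5 Examples with Sparse Features

Partition the states into clusters $i=1,2,\dots$ with stationary masses $\pi_i$, and let $i(s)$ be the cluster of $s$. Let $\phi(s)$ be the $i(s)$th unit vector of $\ell^2$. Suppose that
$$r(s,s')=V_{i(s)}-\gamma(s,s')V_{i(s')},\qquad c\le|V_i|\le C,\qquad \pi_i\asymp i^{-\zeta},\quad\zeta>1.\tag{7}$$
Then $V(s)=V_{i(s)}$ and $\sigma=0$. A nonzero constant reward with a constant discount satisfies the first two conditions on any chain.

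**Proposition 1.** *Under (7), for every $\lambda\in[0,1]$, AdaTD($\lambda$) almost surely satisfies*
$$v^K\asymp K^{2/(\zeta+1)},\qquad\|V_{\bar\theta^K}-V\|_\pi^2\asymp K^{-(\zeta-1)/(\zeta+1)}.$$
*In particular, every $\nu\in(0,1)$ occurs.*

The constant can also be explicit. Take independent states $\pm1,\pm2,\dots$, each in its own cluster, with $\pi_{-i}=\pi_i\sim c_1i^{-\zeta}$. Let $V_{\pm i}=\pm1$, let the discount be constant, and let $\lambda=0$. By symmetry, $x_{\pm i}(t)=\pm(1-e^{-\pi_it})$. Hence
$$\mathcal E(T)=(1+\gamma^2)\sum_{i\ge1}(1-e^{-2\pi_iT})\sim(1+\gamma^2)\,\Gamma(1-1/\zeta)\,(2c_1T)^{1/\zeta},$$
and (4) applies with $h=1/\zeta$.

The slowdown arises because each newly seen cluster lowers the step size of all the others. Following the original AdaGrad [10], [11], give each coordinate its own accumulator. With $\lambda=0$ and $R\ge B/(1-\gamma)$, set
$$v_i^k=v_i^{k-1}+(g_i^k)^2,\qquad\theta_i^{k+1}=\operatorname{clip}_{[-R,R]}\Big(\theta_i^k+\frac{\eta\,m_i^k}{\sqrt{v_i^k+\delta}}\Big).\tag{8}$$

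**Proposition 2.** *Assume (7), and let $n_K$ be the number of clusters visited by $s_1,\dots,s_K$. Algorithm (8) satisfies $\sum_iv_i^K\le Cn_K$ on every path. Moreover,*
$$\mathbb En_K\le CK^{1/\zeta},\qquad\mathbb E\|V_{\bar\theta^K}-V\|_\pi^2\le CK^{-(\zeta-1)/\zeta}.$$

The gain does not come from clipping, which is never active when $\beta=0$ and $\eta\le\sqrt\delta$.

## 6 Proofs

We treat a general $\lambda$ throughout, which also proves Theorem 4. The technical lemmas are proved in the Appendix.

### 6.1 Technical Lemmas

The first lemma collects properties of the mean field. Its coercivity bound goes back to [2].

**Lemma 1.** *Write $\bar g(\theta)=\bar g(0)-A\theta$. Uniformly in $\theta,u\in\mathcal H$,*
$$\langle u,Au\rangle\ge(1-\gamma)|u|_\pi^2,\qquad|\langle u,A\theta\rangle|\le2|u|_\pi|\theta|_\pi,\tag{9}$$
$$L(\theta)\asymp\|d_\theta\|_\pi^2\asymp\sigma^2+\|V_\theta-V\|_\pi^2,\qquad\big|\sqrt{L(\theta)}-\sqrt{L(u)}\big|\le C|\theta-u|_\pi,\tag{10}$$
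$$|\theta-u|_\pi^2\le C\big(L(\theta)+L(u)\big),\qquad|\langle u,\bar g(\theta)\rangle|\le C|u|_\pi\sqrt{L(\theta)}.\tag{11}$$

Define
$$\mathcal A(T):=\min_u\{TL(u)+\|u\|^2\}.$$
This function is concave and nondecreasing, and $0\le\mathcal A(T)\le TL(0)$. Hence it is Lipschitz. Part (a) below is in the spirit of the semigroup description of $K$-functionals [19].

**Lemma 2.** *For all $T>0$ and $0<\epsilon<1$:*

(a) *$\mathcal E(T)\asymp\mathcal A(T)$ and $\|x(T)\|^2\le C\mathcal A(T)$;*

(b) *$\mathcal E((1+\epsilon)T)-\mathcal E(T)\le C\mathcal E(T)/\ln(1/\epsilon)$;*

(c) *$\|\dot x(T)\|\le C$ and $\int_0^T\|\dot x\|^2dt\le C\sqrt{\mathcal A(T)}$.*

Let $\mathcal F_k$ be generated by $s_1,\dots,s_k$. We use the notation
$$x^k:=x(T_k),\qquad\xi^k:=\theta^k-x^k,\qquad\ell_k:=\int_{T_k}^{T_{k+1}}\|\dot x\|\,dt,$$
$$N_k:=\max_{j\le k}\|\theta^j\|+\sqrt{1+\mathcal A(T_k)}+(v^{k-1})^{1/4},\qquad D_k:=\|\Delta\theta^k\|+\ell_k+\Delta N_k .$$
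The variables $a_k,\theta^k,\xi^k,z^k,N_k$ are $\mathcal F_k$-measurable, and $N_k\ge1$ is nondecreasing.

**Lemma 3.** *On every path, each of $\|\xi^k\|$, $\|d_{\theta^k}\|_\infty$, $\|g^k\|$, $\|m^k\|$ and $N_{k+1}$ is at most $CN_k$. Also $\|\Delta\theta^k\|\le\eta$, and*
$$\sum_{k\le n}D_k^2\le CN_n^{3/2},\qquad\sum_{k\ge1}\frac{D_k^2}{N_k^{7/4}}\le C,\qquad\sum_{k\ge1}\frac{a_k^2\|g^k\|^2}{N_k^2}\le C.\tag{12}$$

Fix $\varrho$ with $\max\{\sqrt\rho,\gamma\}<\varrho<1$. Let $\mathbb E_{s}$ refer to the chain started at $s_0=s$, and $\mathbb E_{s,z}$ to the chain and trace started at $(s_0,z^0)=(s,z)$. For a bounded function $f$ of a transition, define
$$[f]_s^2:=\|f\|_\pi^2+\sum_{j\ge0}\varrho^j\,\mathbb E_sf(Z_j)^2 .$$
This is a seminorm, with $[f]_s\le C\|f\|_\infty$ and $[ff']_s\le\|f'\|_\infty[f]_s$.

For a function $\chi$ on the ball $\|z\|\le(1-\gamma)^{-1}$, let $\|\chi\|_{\rm BL}$ be its supremum norm plus its Lipschitz constant. Define
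$$H(f,\chi;s,z):=\sum_{j\ge0}\Big(\mathbb E_{s,z}[f(Z_j)\chi(z^j)]-\mathbb E_\pi[f(Z_0)\chi(z^0)]\Big).$$

**Lemma 4.** *For $z$ in this ball and $\|\chi\|_{\rm BL}<\infty$, the series converges absolutely, and*
$$|H(f,\chi;s,z)|\le C\|\chi\|_{\rm BL}[f]_s,\tag{13}$$
$$|H(f,\langle u,\cdot\rangle;s,z)|\le C\|f\|_\infty\big([V_u]_s+|\langle u,z\rangle|\big).\tag{14}$$

Put $Y_k=(s_k,z^k)$. For $\mathcal F_k$-measurable $f$ and $\chi$, the Markov property gives the Poisson equation
$$\mathbb E\big[f(Z_k)\chi(z^k)+H(f,\chi;Y_{k+1})\mid\mathcal F_k\big]=\mathbb E_\pi[f\chi]+H(f,\chi;Y_k).\tag{15}$$
Here $f$ and $\chi$ are held fixed in $\mathbb E_\pi[f\chi]:=\mathbb E_\pi[f(Z_0)\chi(z^0)]$.

**Lemma 5.** *Let $f_1,\dots,f_{n+1}$ be random functions of a transition, bounded by a deterministic constant, with $f_k$ being $\mathcal F_k$-measurable. Put*
$$S=\mathbb E\sum_{k\le n}f_k(Z_k)^2,\qquad\bar S=\mathbb E\sum_{k\le n}\|f_k\|_\pi^2,$$
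$$W=\mathbb E\Big[\|f_1\|_\infty^2+\|f_{n+1}\|_\infty^2+\sum_{k\le n}\|\Delta f_k\|_\infty^2\Big].$$
*Then $\mathbb E\sum_{k\le n}[f_k]_{s_k}^2\le C(\min\{S,\bar S\}+W)$, where $C$ does not depend on $n$ or on the $f_k$.*

**Lemma 6.** *Almost surely, both of the following series converge:*
$$\sum_k\frac{a_k}{N_k^2}\big(\|g^k\|^2-L(\theta^k)\big),\qquad\sum_k\frac{a_k}{N_k^2}\langle\xi^k,g^k-\bar g(\theta^k)\rangle .$$

The last lemma is a pathwise bound in the tradition of [20]. It is used only for the two comparison algorithms.

**Lemma 7.** *For any sequence $(\theta^k)$ and any $u$, put $d_k=d_{\theta^k}(Z_k)$ and $e_k=\langle\theta^k-u,\phi(s_k)\rangle$. Then*
$$\sum_{k\le K}d_k^2\le2\sum_{k\le K}\langle d_k\phi(s_k),u-\theta^k\rangle+e_{K+1}^2+\frac2{1-\gamma}\sum_{k\le K}\big(d_u(Z_k)^2+\|\Delta\theta^k\|^2\big).$$

### 6.2 Proof of Theorem 1

Fix a path on which both series of Lemma 6 converge. In Steps 1 and 2, suppose also that $N_k\to\infty$. Sums run over $k\le n$. By Kronecker's lemma, the three sums
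$$\sum a_k\big(\|g^k\|^2-L(\theta^k)\big),\qquad\sum a_k\langle\xi^k,g^k-\bar g(\theta^k)\rangle,\qquad\sum(a_k-a_{k+1})N_k^2\tag{16}$$
are all $o(N_n^2)$.

*Step 1: the iterates follow the flow.* With $\Delta\theta^0:=0$, the update (3) gives
$$(1-\beta)(a_kg^k-\Delta\theta^k)=\beta(\Delta\theta^k-\Delta\theta^{k-1})+(a_k-a_{k+1})m^k .$$
Summation by parts and Lemma 3 give
$$\sum\langle\xi^k,\Delta\theta^k-\Delta\theta^{k-1}\rangle=\langle\xi^{n+1},\Delta\theta^n\rangle-\sum\langle\Delta\xi^k,\Delta\theta^k\rangle=O(N_n^{3/2}).$$
Since $|\langle\xi^k,m^k\rangle|\le CN_k^2$, it follows from (16) that
$$\sum\langle\xi^k,\Delta\theta^k-a_k\bar g(\theta^k)\rangle=o(N_n^2).$$
We have $\xi^1=0$ and $\sum\|\Delta\xi^k\|^2=O(N_n^{3/2})$. Expanding the square therefore yields
$$\|\xi^{n+1}\|^2=2\sum\langle\xi^k,a_k\bar g(\theta^k)-\Delta x^k\rangle+o(N_n^2).$$
Now
$$a_k\bar g(\theta^k)-\Delta x^k=-\int_{T_k}^{T_{k+1}}A\big(\xi^k+x^k-x(t)\big)dt.$$
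By (9), twice the inner product of this vector with $\xi^k$ is at most
$$-2(1-\gamma)a_k|\xi^k|_\pi^2+4a_k|\xi^k|_\pi\ell_k\le-(1-\gamma)a_k|\xi^k|_\pi^2+C\ell_k^2 .$$
Using (12) once more, we obtain
$$\|\xi^{n+1}\|^2+\sum a_k|\xi^k|_\pi^2=o(N_n^2).\tag{17}$$

*Step 2: the accumulator follows $\mathcal E$.* By (10) and the triangle inequality in $L^2[0,T_{n+1}]$,
$$\Big|\Big(\sum a_kL(\theta^k)\Big)^{1/2}-\mathcal E(T_{n+1})^{1/2}\Big|\le C\Big(\sum a_k(|\xi^k|_\pi+\ell_k)^2\Big)^{1/2}=o(N_n).$$
Also $\mathcal E(T_{n+1})\le CN_n^2$. With (16), this gives $\sum a_k\|g^k\|^2=\mathcal E(T_{n+1})+o(N_n^2)$. Next,
$$a_{k+1}\|g^k\|^2\le2\eta\big(\sqrt{v^k+\delta}-\sqrt{v^{k-1}+\delta}\big)\le a_k\|g^k\|^2,$$
and the outer terms differ by at most $C(a_k-a_{k+1})N_k^2$. Hence
$$2\eta\sqrt{v^n+\delta}=\mathcal E(T_{n+1})+o(N_n^2).\tag{18}$$
Inserting (17), (18) and Lemma 2(a) into the definition of $N_{n+1}$ gives
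$$N_{n+1}\le C\sqrt{1+\mathcal E(T_{n+1})}+o(N_n).$$
We conclude that
$$\mathcal E(T_n)\asymp N_n^2\to\infty.\tag{19}$$

*Step 3: the dichotomy.* If $L(u)=0$, then $\mathcal E\le C\|u\|^2$ by Lemma 2(a), and (19) is impossible. So $N_k$ is bounded, which proves (a).

Conversely, suppose $\mathcal A$ is bounded. Then its minimizers are bounded and their losses tend to zero. A weak limit point $u$ has $L(u)=0$, since $L$ is convex and continuous. So in case (b), both $\mathcal A$ and $\mathcal E$ tend to infinity.

It follows that $N_k\to\infty$ in case (b). Indeed, either $v^k\to\infty$, or $a_k$ is bounded below and $\mathcal A(T_k)\to\infty$. Steps 1 and 2 therefore apply.

*Step 4: the time change.* By (18) and (19), $a_n\mathcal E(T_n)\to2\eta^2$ and $T_n\to\infty$. In particular $T_{n+1}\sim T_n$. By Lemma 2(b), $t_n\sim t_n'$ implies $\mathcal E(t_n)\sim\mathcal E(t_n')$.

Put $F(T)=\int_0^T\mathcal E$. Then $F(T_{n+1})-F(T_n)\to2\eta^2$, so $F(T_K)\sim2\eta^2K=F(\tau(K))$. Convexity gives $F(yT)\ge yF(T)$ for $y\ge1$, and hence $T_K\sim\tau(K)$. Now (18) and (19) give $v^K\sim w(K)$ and
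$$N_K^4\asymp N_K^2/a_K\asymp w(K).\tag{20}$$

Finally, apply Kronecker's lemma to the first series of Lemma 6 with the nondecreasing weights $N_k^2/a_k$. This gives $v^K-\sum_{k\le K}L(\theta^k)=o(w(K))$. Since $a_k$ is nonincreasing, (17) gives $\sum_{k\le K}|\xi^k|_\pi^2=o(N_K^2/a_K)=o(w(K))$. ∎

### 6.3 Proof of Theorem 2

Write $\tau=\tau(K)$ and $M=\mathcal A(\tau)$. Concavity gives $\tau M/2\le\int_0^\tau\mathcal A\le\tau M$. By Lemma 2(a),
$$K\asymp\tau\mathcal A(\tau),\qquad w(K)\asymp\mathcal A(\tau)^2.\tag{21}$$
The minimizer $u$ defining $M$ satisfies $\tau ML(u)+\|u\|^4\le M^2$. On the other hand, every $u$ has $\tau L(u)\ge M/2$ or $\|u\|^2\ge M/2$, so $\tau ML(u)+\|u\|^4\ge M^2/4$. Thus
$$w(K)\asymp\inf_u\{KL(u)+\|u\|^4\},$$
and (10) gives (5).

In case (a) of Theorem 1, the three $O$-statements are true and the three $\asymp$-statements are false. In case (b), by (5), it remains to relate $\operatorname{app}$ to the function
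$$\Psi(K):=\inf_{R\ge0}\{K\operatorname{app}(R)+R^4\}.$$
Considering radii above and below $R=K^{\nu/4}$ gives
$$\min\{K^\nu,K\operatorname{app}(K^{\nu/4})\}\le\Psi(K)\le K^\nu+K\operatorname{app}(K^{\nu/4}).$$
So the stated upper and lower bounds on $\operatorname{app}$ imply the corresponding bounds on $\Psi$.

Conversely, $\Psi(K)<CK^\nu$ implies $\operatorname{app}((CK^\nu)^{1/4})\le CK^{\nu-1}$. Likewise, $\Psi(K)\ge cK^\nu$ implies $\operatorname{app}((cK^\nu/2)^{1/4})\ge cK^{\nu-1}/2$. ∎

### 6.4 Proof of Theorem 3

By Theorem 2, $\sigma=0$ and $\operatorname{app}(R)\asymp R^{-4(1-\nu)/\nu}$.

(a) The upper bound follows from $\sum_{k\le K}L(\theta^k)\sim w(K)$, (10) and Jensen's inequality. By (20), for large $K$ every convex combination of $\theta^1,\dots,\theta^K$ has norm at most $CK^{\nu/4}$. Its error is therefore at least $\operatorname{app}(CK^{\nu/4})\ge cK^{\nu-1}$.

(b) For constant-step TD(0),
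$$2\sum_{k\le K}\langle g^k,u-\theta^k\rangle=\frac{\|u\|^2-\|\theta^{K+1}-u\|^2}\alpha+\alpha\sum_{k\le K}\|g^k\|^2 .$$
We have $\|g^k\|\le|d_k|$ and $|e_{K+1}|\le\|\theta^{K+1}-u\|$. The choice of $\alpha$ gives $1/\alpha-1\ge2$ and $1-\alpha-2\alpha^2/(1-\gamma)\ge4/9$. So Lemma 7 yields
$$\frac49\sum_{k\le K}d_k^2+2\|\theta^{K+1}-u\|^2\le\frac{\|u\|^2}\alpha+\frac2{1-\gamma}\sum_{k\le K}d_u(Z_k)^2 .$$
By Assumption 2, $\mathbb E\sum_{k\le K}d_u(Z_k)^2\le K\|d_u\|_\pi^2+C(1+\|u\|^2)$. Taking for $u$ the minimizer in $\mathcal A(K)$, we get
$$\mathbb E\sum_{k\le K}d_k^2+\mathbb E\|\theta^{K+1}\|^2\le C(1+\mathcal A(K)).$$

Apply Lemma 5 to $f_k=d_{\theta^k}$, for which $\|\Delta f_k\|_\infty\le2\alpha|d_k|$. With (10), this gives
$$\mathbb E\sum_{k\le K}\|V_{\theta^k}-V\|_\pi^2\le C(1+\mathcal A(K)).$$
Finally,
$$\mathcal A(K)\le C\inf_R\{K\operatorname{app}(R)+R^2\}\le CK^{\nu/(2-\nu)}.$$
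Jensen's inequality completes the proof. ∎

### 6.5 Proofs of Propositions 1 and 2

*Proposition 1.* By (10) and minimization in each coordinate,
$$\mathcal A(T)\asymp\sum_iV_i^2\frac{T\pi_i}{1+T\pi_i}\asymp T^{1/\zeta}.$$
Then (21) gives $w(K)\asymp K^{2/(\zeta+1)}$. Apply Theorems 1 and 3(a). ∎

*Proposition 2.* We handle the momentum by the decomposition of [21]. Fix a coordinate $i$, and let sums run over $k\le K$. Put $\alpha_k=\eta/\sqrt{v_i^k+\delta}$ and $b_k=\theta_i^k-V_i$, so that $|b_k|\le2R$. Inequality (23) of the Appendix, applied to this coordinate, gives
$$J:=\sum\alpha_k(m_i^k)^2\le\sum\alpha_k(g_i^k)^2\le2\eta\sqrt{v_i^K+\delta}.$$
Clipping is nonexpansive, so $b_{k+1}^2\le(b_k+\alpha_km_i^k)^2$ and $|\Delta b_k|\le\alpha_k|m_i^k|$. Therefore
$$-\sum m_i^kb_k\le\frac{2R^2}{\alpha_K}+\frac J2,\qquad\sum(\Delta b_k)^2\le CJ,$$
$$-\sum(m_i^k-m_i^{k-1})b_k=-m_i^Kb_{K+1}+\sum m_i^k\Delta b_k\le2R\sqrt{v_i^K}+J .$$
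Since $g^k=m^k+\frac\beta{1-\beta}(m^k-m^{k-1})$, we obtain $-\sum g_i^kb_k\le C\sqrt{v_i^K+\delta}$. Unvisited coordinates contribute nothing.

Apply Lemma 7 with $u_i=V_i$ on the clusters of $s_1,\dots,s_{K+1}$ and $u_i=0$ elsewhere. Then $d_u(Z_k)=0$ for $k\le K$. With $v^K=\sum_iv_i^K=\sum_kd_k^2$, Cauchy–Schwarz gives
$$v^K\le4R^2+C\sqrt{n_K(v^K+\delta n_K)}.$$
Hence $v^K\le Cn_K$, and also $\sum\|\Delta\theta^k\|^2\le Cn_K$.

For $j=\lceil K^{1/\zeta}\rceil$ we have $n_K\le j+\#\{k\le K:i(s_k)>j\}$. By Assumption 2,
$$\mathbb En_K\le j+K\sum_{i>j}\pi_i+C\le CK^{1/\zeta}.$$
Lemma 5 with $f_k=d_{\theta^k}$, which is bounded by $B+2R$, now gives the error bound as in Section 6.4. ∎

## 7 Conclusions

Unless some parameter annihilates the TD error, the step size of AdaTD is almost surely asymptotic to a deterministic schedule computed from the mean TD flow. Growth exponents strictly between 0 and 1 correspond to polynomial approximation rates for the value function. In that regime the shared accumulator costs a polynomial factor in samples, and for state aggregation coordinate-wise accumulators remove this cost.

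The strong law is asymptotic, and we give no bound on the time it takes to set in. A finite-time version, and a version for traces without Assumption 4, remain open.

## Appendix: Proofs of Technical Lemmas

### A.1 Proof of Lemma 1

The conditional mean of $d_\theta(Z_0)$ given $s_0$ is $(I-Q)(V-V_\theta)(s_0)$. By stationarity,
$$\langle u,\bar g(\theta)\rangle=\sum_{j\ge0}\mathbb E_\pi[V_u(s_0)\Lambda_{0,j}d_\theta(Z_j)]=\langle V_u,\mathcal M(V-V_\theta)\rangle_{L^2(\pi)},$$
where $\mathcal M=(I-\lambda Q)^{-1}(I-Q)$. The operator $I-\mathcal M=(1-\lambda)(I-\lambda Q)^{-1}Q$ has norm at most $(1-\lambda)\gamma/(1-\lambda\gamma)\le\gamma$. This proves (9), and also
$$|\langle u,\bar g(\theta)\rangle|\le2|u|_\pi\|V-V_\theta\|_\pi.$$

Conditional Jensen gives $\|d_\theta\|_\pi\ge(1-\gamma)\|V-V_\theta\|_\pi$. The triangle inequality gives $\big|\|d_\theta\|_\pi-\sigma\big|\le2\|V-V_\theta\|_\pi$ and $\|d_\theta-d_u\|_\pi\le2|\theta-u|_\pi$. Together with (6), these prove (10). Both inequalities in (11) follow. ∎

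### A.2 Proof of Lemma 2

By (9) and (11), for any $u$,
$$\frac d{dt}\|x-u\|^2=2\langle x-u,\bar g(u)\rangle-2\langle x-u,A(x-u)\rangle\le CL(u)-(1-\gamma)|x-u|_\pi^2 .$$
Since $L(x)\le2L(u)+C|x-u|_\pi^2$, integration gives, for $t\le t'$,
$$\|x(t')-u\|^2+\mathcal E(t')-\mathcal E(t)\le C\big(\|x(t)-u\|^2+(t'-t)L(u)\big).\tag{22}$$

(a) Taking $t=0$ and $t'=T$ gives both upper bounds. For the lower bound, choose $t_0\le T$ with $L(x(t_0))\le\mathcal E(T)/T$, and put $u=x(t_0)$. By (11),
$$\|u\|^2=-2\int_0^{t_0}\langle x-u,\bar g(x)\rangle dt\le C\int_0^{t_0}\big(L(x)+L(u)\big)dt\le C\mathcal E(T).$$
Hence $\mathcal A(T)\le TL(u)+\|u\|^2\le C\mathcal E(T)$.

(b) Take $t'=(1+\epsilon)T$, $t\le T$ and $u=x(t)$ in (22). Then
$$\frac{\mathcal E(t')-\mathcal E(T)}{t'-t}\le CL(x(t)).$$
Integrate over $t\in[0,T]$.

(c) Since $\ddot x=-A\dot x$, (9) shows that $\|\dot x\|$ is nonincreasing and that $\int_0^\infty|\dot x|_\pi^2dt\le C$. By (11), $\|\dot x\|^2=\langle\dot x,\bar g(x)\rangle\le C|\dot x|_\pi\sqrt{L(x)}$. Apply Cauchy–Schwarz and (a). ∎

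### A.3 Proof of Lemma 3

The bounds on $\xi^k,d_{\theta^k},g^k,m^k$ follow from Lemma 2(a), (6) and $|d_\theta|\le B+2\|\theta\|$.

Jensen's inequality gives $\|m^k\|^2\le(1-\beta)\sum_{j\le k}\beta^{k-j}\|g^j\|^2\le v^k$, so $\|\Delta\theta^k\|\le\eta$. Exchanging sums, as in [3], shows that for nonincreasing weights $\alpha_k\ge0$,
$$\sum_{k\le n}\alpha_k\|m^k\|^2\le\sum_{k\le n}\alpha_k\|g^k\|^2.\tag{23}$$
With $\alpha_k=a_{k+1}^2$, an integral comparison gives $\sum_{k\le n}\|\Delta\theta^k\|^2\le\eta^2\ln(1+v^n/\delta)$.

The three terms of $N_k$ increase in one step by at most $\eta$, $C$ and $\|g^k\|^{1/2}$, respectively. So $\Delta N_k\le C\sqrt{N_k}$. This yields $N_{k+1}\le CN_k$ and
$$\sum_{k\le n}(\Delta N_k)^2\le C\sqrt{N_n}\,N_{n+1}.$$
By Cauchy–Schwarz and Lemma 2(c), $\sum_{k\le n}\ell_k^2\le CN_{n+1}$. Since $v^n\le N_{n+1}^4$, the first bound in (12) follows.

For the second bound, group the indices according to $2^i\le N_k<2^{i+1}$. By the first bound, group $i$ contributes at most $C2^{3i/2-7i/4}$.

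For the third bound, use $\|g^k\|\le CN_k$ and $N_k^2\ge cN_{k+1}^2\ge c\sqrt{v^k+\delta}$ to get
$$\frac{a_k^2\|g^k\|^2}{N_k^2}\le C(a_k^2-a_{k+1}^2)+\frac{C\|g^k\|^2}{(v^k+\delta)^{3/2}}.$$
Both terms have sums bounded by a constant. ∎

### A.4 Proof of Lemma 4

Let $X$ be a bounded function of $(s_i,s_{i+1},\dots)$. Let $\mu_1,\mu_2$ be the laws of this sequence under $\mathbb E_s$ and $\mathbb E_\pi$. The measure $|\mu_1-\mu_2|$ has mass at most $\bar\kappa\rho^i$ and is dominated by $\mu_1+\mu_2$. By Cauchy–Schwarz,
$$|\mathbb E_sX-\mathbb E_\pi X|\le(\bar\kappa\rho^i)^{1/2}\big(\mathbb E_sX^2+\mathbb E_\pi X^2\big)^{1/2}.\tag{24}$$
We also use
$$\mathbb E_sf(Z_j)^2+\|f\|_\pi^2\le\varrho^{-j}[f]_s^2,\qquad z^j=\Lambda_{0,j}z^0+\sum_{i=1}^j\Lambda_{i,j}\phi(s_i).$$
In the $j$th term of $H$, write the stationary mean as $\mathbb E_\pi[f(Z_j)\chi(z^j)]$.

For (13), keep only the summands of $z^j$ with $i>j/2$. This changes $z^j$ by at most $C\gamma^{j/2}$, and (24) applies to what remains. The $j$th term of $H$ is therefore at most
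$$C\big(\gamma^{j/2}+\rho^{j/4}\big)\varrho^{-j/2}\|\chi\|_{\rm BL}[f]_s$$
in absolute value. This is summable by the choice of $\varrho$.

For (14), expand $\langle u,z^j\rangle$. The summand containing $z^0$ contributes at most $C\gamma^j\|f\|_\infty(|\langle u,z\rangle|+|u|_\pi)$. For summand $i\ge1$, apply (24) to $X=f(Z_j)\Lambda_{i,j}V_u(s_i)$. Its contribution is at most
$$C\gamma^{j-i}(\rho/\varrho)^{i/2}\|f\|_\infty[V_u]_s.$$
Sum over $i\le j$ and over $j$. ∎

### A.5 Proof of Lemma 5

Let $U=\mathbb E\sum_{k\le n}[f_k]_{s_k}^2$, which is finite. Put $G(f,s)=\sum_{j\ge0}\varrho^j\mathbb E_sf(Z_j)^2$. The Markov property gives
$$G(f_k,s_k)=\mathbb E\big[f_k(Z_k)^2+\varrho G(f_k,s_{k+1})\mid\mathcal F_k\big].$$
Since $\sqrt{G(\cdot,s)}$ is a seminorm, Young's inequality gives
$$\varrho G(f_k,s_{k+1})\le\sqrt\varrho\,G(f_{k+1},s_{k+1})+C\|\Delta f_k\|_\infty^2.$$
Summing, we get $(1-\sqrt\varrho)\,\mathbb E\sum_{k\le n}G(f_k,s_k)\le S+CW$. Thus $U\le\bar S+C(S+W)$.

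Next, apply (15) with $f=f_k^2$ and $\chi=1$, and sum:
$$S-\bar S=\mathbb E\Big[H(f_1^2,1;Y_1)-H(f_{n+1}^2,1;Y_{n+1})+\sum_{k\le n}H(f_{k+1}^2-f_k^2,1;Y_{k+1})\Big].$$
We have $[f_{k+1}^2-f_k^2]_s\le2\|\Delta f_k\|_\infty[f_{k+1}]_s+C\|\Delta f_k\|_\infty^2$. So (13) and Cauchy–Schwarz give $|S-\bar S|\le C(W+\sqrt{WU})$. Hence
$$U\le C\big(\min\{S,\bar S\}+W+\sqrt{WU}\big),$$
and Young's inequality absorbs the last term. ∎

### A.6 Proof of Lemma 6

Define the functions $q_k,p_k$ and the vectors $u_k,y_k$ by
$$q_k:=\frac{d_{\theta^k}}{N_k},\qquad p_k:=a_kq_k,\qquad u_k:=\frac{\xi^k}{N_k},\qquad y_k:=a_kN_k^{-1/8}u_k .$$
They are $\mathcal F_k$-measurable and bounded by a constant. By Lemma 3,
$$\|\Delta q_k\|_\infty+\|\Delta u_k\|\le CD_k/N_k.\tag{25}$$
The factors $a_k$ and $a_kN_k^{-1/8}$ are positive and nonincreasing. So, by (12), the squared increments of all four sequences have sums bounded by a constant.

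*Step 1: square summability.* By (6) and (12), $\sum_kp_k(Z_k)^2\le C$. Lemma 5 and the bound $[p_k]_{s}\le[p_{k+1}]_{s}+C\|\Delta p_k\|_\infty$ give
$$\mathbb E\sum_k\big([p_k]_{s_k}^2+[p_k]_{s_{k+1}}^2\big)<\infty.\tag{26}$$

By (10) and (11),
$$\|V_{y_k}\|_\pi^2\le C\|p_k\|_\pi^2+Ca_kN_k^{-9/4}L(x^k).$$
By (10), $a_kL(x^k)\le2(\mathcal E(T_{k+1})-\mathcal E(T_k))+C\ell_k^2$. Hence $\sum_{k\le n}a_kL(x^k)\le CN_n^2$. The grouping used in Section A.3 then gives $\sum_ka_kN_k^{-9/4}L(x^k)\le C$.

Thus $\mathbb E\sum_k\|V_{y_k}\|_\pi^2<\infty$. Lemma 5 yields $\sum_k[V_{y_k}]_{s_k}^2<\infty$ almost surely. The trace recursion gives
$$|\langle y_{k+1},z^{k+1}\rangle|\le\gamma|\langle y_k,z^k\rangle|+[V_{y_{k+1}}]_{s_{k+1}}+C\|\Delta y_k\|.$$
Since $\gamma<1$, it follows that almost surely
$$\sum_k\big([V_{y_k}]_{s_k}+|\langle y_k,z^k\rangle|\big)^2<\infty.\tag{27}$$

*Step 2: martingale decomposition.* The $k$th term of each series has the form $f_k(Z_k)\chi_k(z^k)-\mathbb E_\pi[f_k\chi_k]$. For the first series, $(f_k,\chi_k)=(p_kq_k,\|\cdot\|^2)$. For the second, $(f_k,\chi_k)=(p_k,\langle u_k,\cdot\rangle)$.

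Put $H_k=H(f_k,\chi_k;\cdot)$. By (15), the $k$th term equals
$$M_k+\big(H_k(Y_k)-H_{k+1}(Y_{k+1})\big)+(H_{k+1}-H_k)(Y_{k+1}),$$
where $M_k$ is $f_k(Z_k)\chi_k(z^k)+H_k(Y_{k+1})$ minus its conditional mean given $\mathcal F_k$.

In both cases $|f_k\chi_k|\le C|p_k|$, and $|H_k(s,z)|\le C[p_k]_s$ by (13). So (26) gives $\sum_k\mathbb EM_k^2<\infty$, and the martingale $\sum_kM_k$ converges almost surely. It also gives $H_k(Y_k)\to0$ almost surely, so the telescoping part converges.

*Step 3: the remainder.* We show that the last part converges absolutely. For the first series,
$$\Delta f_k=(\Delta a_k)q_k^2+2p_{k+1}\Delta q_k-a_{k+1}(\Delta q_k)^2 .$$
By (13), the remainder is at most
$$C\big(|\Delta a_k|+\|\Delta q_k\|_\infty[p_{k+1}]_{s_{k+1}}+\|\Delta q_k\|_\infty^2\big).$$
This is almost surely summable by (26) and Cauchy–Schwarz.

For the second series, bilinearity gives
$$H_{k+1}-H_k=H(p_k,\langle\Delta u_k,\cdot\rangle)+(\Delta a_k)H(q_k,\langle u_{k+1},\cdot\rangle)+N_{k+1}^{1/8}H(\Delta q_k,\langle y_{k+1},\cdot\rangle).$$
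Evaluate at $Y_{k+1}$. By (13), the first two terms are at most $C\|\Delta u_k\|[p_k]_{s_{k+1}}$ and $C|\Delta a_k|$, which are almost surely summable. By (14) and (25), the third is at most
$$C\,\frac{D_k}{N_k^{7/8}}\Big([V_{y_{k+1}}]_{s_{k+1}}+|\langle y_{k+1},z^{k+1}\rangle|\Big).$$
This is almost surely summable by (12), (27) and Cauchy–Schwarz. ∎

### A.7 Proof of Lemma 7

We have $d_k+e_k=d_u(Z_k)+\gamma_k\langle\theta^k-u,\phi(s_{k+1})\rangle$. Therefore
$$|d_k+e_k|\le\gamma|e_{k+1}|+|d_u(Z_k)|+\|\Delta\theta^k\|.$$
By convexity of the square,
$$d_k^2+2d_ke_k+e_k^2\le\gamma e_{k+1}^2+\frac2{1-\gamma}\big(d_u(Z_k)^2+\|\Delta\theta^k\|^2\big).$$
Sum over $k\le K$ and use $-d_ke_k=\langle d_k\phi(s_k),u-\theta^k\rangle$. ∎
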